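# The cost of lossless layering over a black box when the sources are dependent

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multi-user medium is known only to deliver $N$ jointly i.i.d. finite-alphabet sources within a small Hamming distortion, with probability tending to one. Encoders and decoders with common randomness and no feedback are layered above it. They must deliver $k$ letters of each source with vanishing block error over every such medium. For independent sources, results of Agarwal, Mitter and Sahai show that block-length $O(k)$ suffices. It is proved here that $O(k\log^2k)$ suffices for every joint distribution. This order cannot be improved, even for $N\ge3$ sources any $N-1$ of which are independent. For three sources uniform on the cells of a Latin square, the optimal order is determined in every case. It is $k$, $k\log k$ or $k\log^2k$ according to an algebraic criterion, and it is $k$ exactly for the tables of abelian groups, up to relabeling.

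## 1. Introduction

This paper asks how far the layering methodology of Agarwal, Mitter and Sahai [1] extends when the sources are dependent.

Consider a medium with $N$ senders and $N$ receivers about which one fact is known. When fed with i.i.d. sources of joint distribution $P$, it delivers each source within Hamming distortion $D$, with probability tending to one. Call such a medium a $(P,D)$-box. Suppose that exact delivery is wanted. A layer of encoders and decoders is then placed above the box, and $k$ source letters are sent using block-length $n$.

If the sources are independent and their rate-distortion functions $R_i(D)$ are positive, Theorem 3 of [1] turns the box into bit pipes of any rates below $R_i(D)$. Thus $n$ can be about $k\max_iH_i/R_i(D)$, where $H_i$ is the entropy of source $i$. The overhead vanishes as $D\to0$.

Independence is assumed in [1] because source-channel separation can fail without it. A layer, however, need not pass through bits. If the sources are two uniform bits and their modulo-two sum, all three senders can use the same dithered linear code, and the box still sees the distribution it expects. One might therefore hope that some layer of linear length always exists. This is false. For sufficiently small $D>0$, and for layers that must work over every $(P,D)$-box, the following will be proved:

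- For every $P$, length $O(k\log^2k)$ suffices (Theorem 1).
- Let the three sources be the row, column and symbol of a uniform cell of a Latin square. Such sources are pairwise independent. The optimal length has one of three orders (Theorem 2):
  - $k$, for the table of an abelian group, where the exact rate is also found;
  - $k\log k$, for the other squares that admit a certain kind of random mask, including the tables of all non-abelian groups;
  - $k\log^2k$, for all remaining squares, including every non-cyclic square of prime order.
- For every $N\ge3$, order $k\log^2k$ is necessary for certain $N$ sources, any $N-1$ of which are independent (Theorem 3).

The lower bounds allow arbitrary encoders and unlimited common randomness. They do not assume that behaviors are matched in the sense of [1].

The two logarithms have different causes. First, a box may stop working when its inputs leave the support of $P$. For a non-abelian square this forces the encoders to protect some part of the source by repetition, and $m\approx\log k$ copies are needed. Second, a box may stop working when the counts of its input letters deviate by much more than $\sqrt n$. Without a mask, $m$-fold repetition moves the counts by $m\sqrt k$, so $n$ must be of order $km^2$.

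The black-box theorem originates in [3] and is extended to mixing sources in [2]. Separation for independent unicast sources over memoryless networks is proved in [4]. Its failure for dependent sources is shown in [5]. That failure concerns one architecture, whereas the lower bounds here concern every layer.

The closest positive result for dependent sources is due to Jalali and Effros [8]. They show that vanishing distortion and lossless reconstruction are equivalent in memoryless networks, provided no source is a function of the others. The examples here violate this proviso, and their media have memory. The use of one linear map at all encoders is due to Körner and Marton [6]. Rate constraints arising from subgroups are familiar from group codes [7].

That compatibility with a nonlinear operation leaves only poor codes was observed by Elias [10] for noisy logic and by Forney [11] for non-abelian group codes. Shirani and Pradhan [9] show that encoders which preserve correlation must have short effective length. In the present problem the algebraic structure is deduced from reliability alone, and matching orders of growth are obtained. No earlier superlinear lower bound for this problem appears to be known.

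Several tools are borrowed. The $\sqrt n$ limit on counts is the square-root law of steganography and covert communication [12, 13]. Random combinatorial lines with about $\sqrt k$ wildcards are used in [14], and secret permutations against adversarial errors in [19]. Lemma 2 below is an analogue of linearity testing [15]. Its proof uses an inequality of the kind in [16] and the induction scheme of [17]. Related results for Boolean predicates, and for some larger alphabets, are in [18].

## 2. Outline of the paper

Section 3 defines boxes and layers. Section 4 gives the upper bound for arbitrary sources. Section 5 proves the trichotomy for Latin squares, and Section 6 extends its worst case to $N$ sources. Section 7 draws a consequence for a single known medium. Section 8 summarizes the results and their scope.

## 3. Basic notation and definitions

Let $P$ be a distribution on a product $\mathbb X_1\times\dots\times\mathbb X_N$ of finite sets. Its support is $\mathbb S$, and elements of $\mathbb S$ are called *cells*. Put $p_{\min}=\min_{c\in\mathbb S}P(c)$. The number of occurrences of a cell $c$ in a string $u$ is $\nu_c(u)$.

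The source block $S=(S(1),\dots,S(k))$ is i.i.d. $P$. Its $i$-th component $X_i\in\mathbb X_i^k$ is seen by sender $i$ and wanted by receiver $i$. The $2N$ terminals are distinct.

As in [1], a medium is a sequence $\langle w^n\rangle_1^\infty$ of transition probabilities from $\prod_i\mathbb X_i^n$ to itself. Its input is $U=(U_1,\dots,U_N)$ and its output is $V=(V_1,\dots,V_N)$. The tuple of inputs at time $j$ is $U(j)$. The medium is a *$(P,D)$-box* if, for $U\sim P^n$,

$$\omega_n\triangleq\Pr\Big(\max_i d_H(U_i,V_i)>nD\Big)\to0, \tag{1}$$

where $d_H$ is Hamming distance.

A *layer* specifies, for each $k$, a length $n=n(k)$, a key, encoders and decoders. The key is a random variable independent of $S$, known to all terminals but not to the medium. Private randomness can be included in it. Sender $i$ computes $U_i$ from $X_i$ and the key. The medium $w^n$ is used once, and receiver $i$ computes $\hat X_i$ from $V_i$ and the key.

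The layer is *lossless* if $\Pr(\hat X_i\ne X_i\text{ for some }i)\to0$ over every $(P,D)$-box. Like the code in [1], it must work however slowly $\omega_n$ tends to zero. The error bounds of all layers constructed below depend on the box only through $\omega_n$, so they are uniform over the compound sets of [1].

The *optimal length has order $g(k)$* if some lossless layer has $n(k)=O(g(k))$ and every lossless layer has $\liminf n(k)/g(k)>0$.

## 4. Basic theorem

### 4.1 Basic theorem and its proof

**Theorem 1.** *For every $P$ and every $0<D<p_{\min}/2$, there is a lossless layer with $n(k)=O(k\log^2k)$.*

*Proof.* Let $r=|\mathbb S|$, which may be assumed to be at least $2$. Fix $p'\in(2D,p_{\min})$ and put

$$\gamma=D/p'<\tfrac12,\qquad m=\lceil(\tfrac12-\gamma)^{-2}\ln k\rceil,\qquad n=km^2 .$$

*Encoding:* Repeat each $S(t)$ exactly $m$ times. Append $n-km$ padding cells drawn i.i.d. $P$, and apply a uniformly random permutation. The padding and the permutation form the key. Each sender can compute its own component of the result $U$.

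*Decoding:* Receiver $i$ takes a majority vote over the $m$ positions carrying $X_i(t)$.

*The guarantee applies to $U$:* Let $\mathbb T_B$ be the set of $u\in\mathbb S^n$ with $|\nu_c(u)-nP(c)|\le B\sqrt n$ for all $c$. The count $\nu_c(U)$ has mean $nP(c)$ and variance at most $(m^2k+n)/4\le n$. Hence $\Pr(U\notin\mathbb T_B)\le r/B^2$.

There are at least $n/2$ padding cells. By Stirling's formula, their count vector takes each value with probability at most $Cn^{-(r-1)/2}$. Conditioning on $S$ gives the same bound for the count vector of $U$. Under $P^n$, again by Stirling's formula, each count vector occurring in $\mathbb T_B$ has probability at least $c_Bn^{-(r-1)/2}$ for large $n$. Both laws are permutation invariant, so

$$\Pr(U=u)\le (C/c_B)\,P^n(u),\qquad u\in\mathbb T_B .$$

Thus the event in (1) has probability at most $r/B^2+(C/c_B)\omega_n$ under the layer. Letting $k\to\infty$ and then $B\to\infty$ shows that this probability vanishes.

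*Error analysis:* With probability tending to one, each receiver sees at most $nD$ errors and every cell occurs at least $np'$ times in $U$. Condition on $S$, the padding, $U$ and $V$, within this event.

The medium depends on the key only through $U$. Hence the positions carrying $S(t)$ form a uniform $m$-subset of $\{j:U(j)=S(t)\}$. At most a fraction $\gamma$ of this set is corrupted at receiver $i$. By Hoeffding's inequality for sampling without replacement [20], the vote fails with probability at most $\exp(-2m(\frac12-\gamma)^2)\le k^{-2}$. A union bound over the $Nk$ votes completes the proof. ∎

### 4.2 Comments

For small $D$, linear length suffices if no source is a function of the others, or if $N=2$. In either case, for each non-constant source $i$ there are cells $c,c'$ with $c_i\neq c_i'$ such that every sender at which they differ knows $X_i$.

Let the key assign each position to source $i$ with probability $\lambda=p_{\min}/N$, independently over positions. Such a position carries $c$ or $c'$ according to a code bit plus a uniform key bit. The unassigned positions are filled from the key so that $U\sim P^n$. With probability tending to one, each source receives $\lfloor\lambda n/2\rfloor$ positions or more. A binary code of this length, with positive rate and relative distance $1/4$, corrects all $nD$ errors when $D<\lambda/20$.

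A superlinear lower bound valid for all small $D$ therefore needs at least three sources and a deterministic relation among them.

## 5. A trichotomy for Latin sources

### 5.1 Some notation

A *Latin square* of order $q\ge2$ is a $q$-element set $Q$ with a product such that any two of $x,y,z$ in $x\cdot y=z$ determine the third. Its cells are the triples $(x,y,x\cdot y)$ of row, column and symbol. The *Latin source* has $N=3$ and $P$ uniform on these $q^2$ cells. Its three components are uniform and pairwise independent.

Two squares are *isotopic* if they differ by separate relabelings of rows, columns and symbols. Such relabelings do not affect the coding problem. The power $Q^k$ is a Latin square under the coordinatewise product.

A *homotopy* between Latin squares is a triple of maps $\phi=(\phi_1,\phi_2,\phi_3)$ with

$$\phi_1(x)\cdot\phi_2(y)=\phi_3(x\cdot y).$$

It sends cells to cells. An *endotopy* is a homotopy from $Q$ to itself. An endotopy $e$ *separates* the symbols $a,a'$ if $e_3(a)\ne e_3(a')$.

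A *mask* is a random endotopy $E$ for which the law of $E(u)$ is the same for all cells $u$. The square is *maskable* if every pair of distinct symbols is separated with positive probability by some mask. This can be decided by a finite linear program. Every group table is maskable: take $(x,y,z)\mapsto(\alpha x,y\beta,\alpha z\beta)$ with $\alpha,\beta$ independent and uniform.

A subgroup of an abelian group is *fully invariant* if every endomorphism maps it into itself. Put

$$h_s(D)=D\log_s(s-1)-D\log_sD-(1-D)\log_s(1-D).$$

### 5.2 The theorem and the upper bounds

**Theorem 2.** *For each Latin square $Q$ there is $D_0>0$ such that the following holds for its Latin source and every $0<D<D_0$.*

*(a) If $Q$ is isotopic to an abelian group $G$, the optimal length has order $k$. The supremum of $\liminf k/n(k)$ over lossless layers is*

$$\rho=\min_F\big(1-h_{|F|}(D)\big),$$

*where $F$ ranges over the nonzero fully invariant subgroups of $G$.*

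*(b) If $Q$ is maskable but not isotopic to an abelian group, the optimal length has order $k\log k$.*

*(c) If $Q$ is not maskable, the optimal length has order $k\log^2k$.*

*Part (a) and the lower bounds in (b) and (c) hold for all $0<D<1/2$.*

The upper bound in (c) is Theorem 1. The other two upper bounds are proved next, and the lower bounds in Subsection 5.4.

*Proof of achievability in (a).* Relabel so that $X_3=X_1+X_2$.

*Encoding:* The key consists of a uniform homomorphism $A:G^k\to G^n$ and independent uniform $\Delta_1,\Delta_2\in G^n$. Put $\Delta_3=\Delta_1+\Delta_2$ and $U_i=AX_i+\Delta_i$. Then $U\sim P^n$ independently of $(A,S)$. Hence the noise $Z_i=V_i-U_i$ is also independent of $(A,S)$.

*Decoding:* Receiver $i$ looks for a unique $x$ with $d_H(V_i,Ax+\Delta_i)\le nD$.

*Error analysis:* For $v\ne0$, the entries of $Av$ are independent and uniform on

$$F_v=\{\alpha(v):\alpha\in\mathrm{Hom}(G^k,G)\}.$$

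This subgroup is fully invariant and contains every entry of $v$. So at most $|F|^k$ vectors have $F_v=F$. With $s=|F_v|$, the weight of $Z_i+Av$ stochastically dominates $\mathrm{Bin}(n,1-1/s)$. It is therefore at most $nD$ with probability at most $s^{-n(1-h_s(D))}$. The error probability is at most

$$\omega_n+3\sum_F|F|^{\,k-n(1-h_{|F|}(D))},$$

which vanishes if $k/n$ converges to a number below $\rho$. ∎

*Proof of achievability in (b).* A mixture of masks is a mask. Hence a single mask $E$ separates every pair of symbols with positive probability. If $e_3(x\cdot y)\neq e_3(x'\cdot y)$ then $e_1(x)\ne e_1(x')$, and similarly for columns. Therefore

$$\sigma\triangleq\min_i\min_{x\ne x'}\Pr\big(E_i(x)\ne E_i(x')\big)>0 .$$

Let $\mu$ be the law of $E(u)$ and put $\lambda=q^{-2}$. Assume $D<\lambda\sigma/8$, and take $n=\lceil48k\ln k/(\lambda\sigma)\rceil$.

*Encoding:* The key treats the positions $j$ independently. With probability $\lambda$, position $j$ receives a uniform label $t\in\{1,\dots,k\}$ and an independent copy $E^j$ of $E$, and carries $E^j(S(t))$. Otherwise it carries a cell drawn from $(P-\lambda\mu)/(1-\lambda)$. Given $S$, the input $U$ has law $P^n$.

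*Decoding:* To estimate $X_i(t)$, choose $x$ minimizing the number of positions $j$ with label $t$ and $V_i(j)\ne E^j_i(x)$.

*Error analysis:* Fix $i$. Given $(S,U,V)$, the labels are independent, and position $j$ has label $t$ with probability $\mu(U(j))/k\le1/k$. If $d_H(U_i,V_i)\le nD$, the number $B_t$ of corrupted positions with label $t$ is therefore dominated by $\mathrm{Bin}(\lfloor nD\rfloor,1/k)$.

For $x\ne X_i(t)$, let $C_{t,x}$ count the positions with label $t$ and $E^j_i(x)\ne E^j_i(X_i(t))$. Given $S$, this count dominates $\mathrm{Bin}(n,\lambda\sigma/k)$.

By Chernoff bounds, the two binomials fall on the wrong side of the thresholds in

$$B_t<\frac{\lambda\sigma n}{4k},\qquad C_{t,x}>\frac{\lambda\sigma n}{2k}$$

with probability at most $\exp(-\lambda\sigma n/(24k))\le k^{-2}$ each. When both inequalities hold, the true letter has $B_t$ disagreements and $x$ has at least $C_{t,x}-B_t>B_t$. The error probability is at most $\omega_n+3q/k$. ∎

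### 5.3 Two lemmas on homotopies

A *loop* is a Latin square with a two-sided identity. The following standard construction [21] will be used. For a cell $o=(x_0,y_0,z_0)$, define a loop $L_o$ on the symbols, with identity $z_0$, by

$$(x\cdot y_0)*(x_0\cdot y)=x\cdot y .$$

It is isotopic to the original square.

The map $\phi\mapsto\phi_3$ is a bijection from the homotopies with $\phi(o)=o'$ onto the homomorphisms $L_o\to L_{o'}$. Indeed, if $o'=(x_0',y_0',z_0')$, the other two components are determined by

$$\phi_1(x)\cdot y_0'=\phi_3(x\cdot y_0),\qquad x_0'\cdot\phi_2(y)=\phi_3(x_0\cdot y),$$

and the homotopy equation then becomes the homomorphism equation.

The loop of a cell of $Q^k$ is the direct product $L_1\times\dots\times L_k$ of the loops of its coordinates. If $\psi$ is a homomorphism on a direct product $L'\times L''$, then

$$(v*w)*(v'*w')=(v*v')*(w*w')\quad\text{for } v,v'\in\psi(L'),\ w,w'\in\psi(L''), \tag{2}$$

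since both sides are images of the same element.

Fix distinct symbols $a,a'$. For a homotopy $\phi:Q^k\to Q$, let $J(\phi)$ be the set of $t$ such that changing the $t$-th symbol from $a$ to $a'$ changes $\phi_3$. *This property does not depend on the other symbols.* Indeed, $\phi_3(z)$ is the product of the image of the $t$-th factor of $z$ and the image of the rest, and one can cancel.

Put $\ell=\log_2q$. Call the pair $a,a'$ *narrow* if $|J(\phi)|\le\ell$ for every $k$ and every $\phi$.

**Lemma 1.** *If $Q$ is not isotopic to an abelian group, some pair is narrow. Moreover, every pair that no mask separates with positive probability is narrow.*

*Proof.* Fix a cell $o$ of $Q$. Call an endotopy $e$ *abelian* if the subloop $e_3(L_o)$ of $L_{e(o)}$ is an abelian group. It is first shown that a pair separated by no abelian endotopy is narrow.

Use the base cell $(o,\dots,o)$ of $Q^k$. Put $\psi=\phi_3$ and $M_t=\psi(L_1\times\dots\times L_t)$, with $M_0$ trivial. Suppose $\psi(L_t)\subseteq M_{t-1}$. Then (2) holds for all $v,v',w,w'\in\psi(L_t)$. Taking $v$ and $w'$ to be the identity gives commutativity, and taking $w$ to be the identity gives associativity. So fixing all other coordinates of $\phi$ at $o$ gives an abelian endotopy, and $t\notin J(\phi)$.

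Thus $M_t\supsetneq M_{t-1}$ for each $t\in J(\phi)$. For $v\in M_t\setminus M_{t-1}$, the sets $v*M_{t-1}$ and $M_{t-1}$ are disjoint, so $|M_t|\ge2|M_{t-1}|$. Hence $|J(\phi)|\le\ell$.

If every pair is separated by an abelian endotopy, then $L_o$ embeds in a product of abelian groups and is itself an abelian group. This proves the first assertion.

For the second, let $e$ be abelian, and put $M=e_3(L_o)$. Relabel the cells of the target as the triples $(v,v',v*v')$ of $L_{e(o)}$. Then $e$ takes its values among the cells with $v,v'\in M$. Follow $e$ by translation by $(\alpha,\beta,\alpha*\beta)$, with $\alpha,\beta$ independent and uniform on $M$. The result is a mask that separates the same pairs as $e$. ∎

Fix an integer $K>2^{q+1}$ with $3(1-1/q)^K\le1/4$, and put $\delta_0=\frac12q^{-2K}$. Note that $\delta_0\le1/(84q^4)$.

**Lemma 2.** *Let $f_1,f_2,f_3:Q^k\to Q^n$. Suppose that $(f_1(X_1),f_2(X_2),f_3(X_3))$ fails to be a cell of $Q^n$ with probability $\delta\le\delta_0$. Then there is a homotopy $\Phi:Q^k\to Q^n$ with $\Pr(f_i(X_i)\ne\Phi_i(X_i))\le2\delta$ for each $i$.*

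*Proof.* First let $n=1$. Define

$$\operatorname{dist}(f,\phi)=\sum_i\Pr\big(f_i(X_i)\ne\phi_i(X_i)\big).$$

It will be shown that some homotopy has $\operatorname{dist}(f,\phi)\le2\delta$.

*A gap inequality:* Let $\phi$ be a homotopy and put $d=\operatorname{dist}(f,\phi)$. The three disagreement events are pairwise independent. Call their probabilities $d_i$. If exactly one of them occurs, $f$ does not output a cell. Therefore

$$\delta\ge\sum_id_i-2\sum_{i<i'}d_id_{i'}\ge d-\tfrac23d^2. \tag{3}$$

In particular, distinct homotopies are at distance at least $3/2$, and $d\le3/4$ implies $d\le2\delta$.

*Induction on $k$:* If $k\le K$, then $\delta$ is a multiple of $q^{-2k}>\delta_0$, so $\delta=0$. Let $k>K$. For each $t\le K$, choose a cell $o(t)$ such that the failure probability is at most $\delta$ on the subsquare $H_t$ where coordinate $t$ equals $o(t)$. By induction, on $H_t$ the triple $f$ is within $2\delta$ of a homotopy $\phi^t$.

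Restricting to $H_s\cap H_t$ multiplies distances by at most $q$. There, $\phi^s$ and $\phi^t$ are within $4q\delta<3/2$ of each other, so they coincide.

*Gluing:* Complete $o(1),\dots,o(K)$ to a cell $o$ of $Q^k$, and pass to loops at $o$ and at its common image under the $\phi^t$. The symbols of $H_t$ form a subloop, also denoted $H_t$. The maps $\phi^t_3$ define a single map $\psi$ on $\bigcup_tH_t$, which is a homomorphism on each $H_t$.

Since $K>2^{q+1}$, three of the sets $\psi(L_t)$, $t\le K$, coincide. Say $\psi(L_1)=\psi(L_2)=\psi(L_3)=M$. The subloop $M'=\psi(H_1\cap H_2)$ contains $\psi(L_3)=M$. Hence

$$\psi(H_1)=\psi(L_2)*M'=M'.$$

Applying (2) to $H_2=L_1\times(H_1\cap H_2)$ shows that (2) holds for $v,v'\in M$ and $w,w'\in M'$. Consequently

$$z'*z''\mapsto\psi(z')*\psi(z''),\qquad z'\in L_1,\ z''\in H_1,$$

is a homomorphism on the whole loop $L_1\times H_1$. It agrees with $\psi$ on each $H_t$, because both factors of an element of $H_t$ lie in $H_t$.

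The corresponding homotopy $\phi$ extends every $\phi^t$. Thus

$$\operatorname{dist}(f,\phi)\le3(1-1/q)^K+2K\delta/q\le\tfrac34,$$

and (3) improves this to $2\delta$. The induction is complete.

*General $n$:* Apply the case $n=1$ to each output coordinate $f^j$, obtaining $\Phi^j$. Call $x$ *good* if the failure probability of the whole block, given $X_1=x$, is at most $1/2$. By Markov's inequality, $X_1$ is good with probability at least $1-2\delta$.

Fix a good $x$ and an index $j$. Given $X_1=x$, each of $X_2$ and $X_3$ is uniform. Since $\frac12+2\delta<1$, there is a cell in row $x$ at which $f^j$ outputs a cell and $f^j_2,f^j_3$ agree with $\Phi^j_2,\Phi^j_3$. This forces $f^j_1(x)=\Phi^j_1(x)$. So $f_1(x)=\Phi_1(x)$ for every good $x$. The other two components are symmetric. ∎

### 5.4 The lower bounds

*The gated box:* Fix a letter $0\in Q$ and a number $\epsilon<D$. Let $W$ be a memoryless channel on $Q$ with $W(z|z)\ge1-\epsilon$ for all $z$. Fix thresholds $b_n\to\infty$, where the value $\infty$ is allowed.

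At block-length $n$, call a string $u$ of $j\le n$ cells *balanced* if $|\nu_c(u)-j/q^2|\le b_n\sqrt n$ for every cell $c$. Let $\tau$ be the first time $j$ at which $U(j)$ is not a cell or $(U(1),\dots,U(j))$ is not balanced. Put $\tau=n+1$ if there is no such time.

Before time $\tau$, the box passes $U_1$ and $U_2$ unchanged and passes $U_3$ through $W$. From time $\tau$ on, all outputs are $0$. Under $P^n$, Kolmogorov's inequality gives $\Pr(\tau\le n)\le b_n^{-2}$. So this medium is a $(P,D)$-box.

**Lemma 3.** *Suppose that a layer, at lengths $k$ and $n$, has error probability at most $\delta_0/4$ over a gated box. Then there are $n'\le n$ and a homotopy $\Phi:Q^k\to Q^{n'}$ such that:*

*(i) $\Phi(S)$ is balanced with probability at least $1-7\delta_0$;*

*(ii) $X_3$ can be guessed with probability at least $\delta_0/(2(n+1))$ from the output of $W$ on the input $\Phi_3(X_3)$.*

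*Proof.* Fix a value of the key with error probability at most $\delta_0/4$. Let $n'$ be the largest integer in $\{0,\dots,n\}$ with $\Pr(\tau\le n')\le\delta_0$. Then $\Pr(\tau\le n'+1)>\delta_0$, including when $n'=n$.

Apply Lemma 2 to the first $n'$ letters of the encoders to obtain $\Phi$. Say that sender $i$ *deviates* if its first $n'$ letters differ from $\Phi_i(X_i)$. Each sender deviates with probability at most $2\delta_0$. If $\tau>n'$ and nobody deviates, then $\Phi(S)$ is balanced. This proves (i).

The deviation events are pairwise independent, so two or more occur with probability at most $12\delta_0^2\le\delta_0/4$. Hence, with probability at least $\delta_0/2$, all of the following hold:

- $\tau\le n'+1$;
- receiver 3 decodes correctly;
- at most one sender deviates.

On this event, for each $j<\tau$, the cells $U(j)$ and $\Phi^j(S)$ agree in two entries and are therefore equal.

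Drive $W$ with the same randomness in the box and in (ii). The guesser picks $\hat\tau$ uniformly from $\{1,\dots,n'+1\}$. It keeps its first $\hat\tau-1$ observations, appends zeros, and runs the decoder of receiver 3. It succeeds on the above event whenever $\hat\tau=\tau$. This proves (ii). ∎

*Proof of the converse in (a).* Let $F$ be a fully invariant subgroup of order $s>1$, and suppose $\limsup k/n>1-h_s(D)$. Choose $\epsilon\in(0,D)$ and $\kappa>1-h_s(\epsilon)$ such that $k/n\ge\kappa$ infinitely often. Take $b_n=\infty$. Let $W$ add noise that is zero with probability $1-\epsilon$ and otherwise uniform on $F\setminus\{0\}$.

For large $k$, Lemma 3 applies. The map $\Phi_3$ is a group homomorphism plus a constant, and the homomorphism maps $F^k$ into $F^{n'}$. Reveal the coset $X_3+F^k$ to the guesser. What remains is a code with $s^k$ equiprobable messages and length at most $k/\kappa$. Its channel is $s$-ary symmetric, with capacity $(1-h_s(\epsilon))\log s$.

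At any fixed rate above the capacity of a discrete memoryless channel, the probability of correct decoding is exponentially small in the length [22]. Padding the code to length $\lfloor k/\kappa\rfloor$ shows that the guess succeeds with probability $\exp(-\Omega(k))$. This contradicts (ii). ∎

*Proof of the lower bound in (b).* Only the existence of a narrow pair $a,a'$, given by Lemma 1, is used. Let $W$ replace its input by $0$ with probability $\epsilon=D/2$. The thresholds $b_n$ are arbitrary. Put

$$m=\Big\lfloor\frac{\ln k}{2\ln(1/\epsilon)}\Big\rfloor,\qquad\text{so that }\epsilon^m\ge k^{-1/2}.$$

Let $k$ be large, and assume $n\le k^2$, since otherwise there is nothing to prove. Take $\Phi$ from Lemma 3 and put $J_j=J(\Phi^j)$, so that $|J_j|\le\ell$. Call a source position $t$ *heavy* if it lies in $J_j$ for at least $m$ indices $j$. The claim is that

$$\text{at least }k/2\text{ positions are heavy.} \tag{4}$$

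Suppose not. A position that is not heavy shares a set $J_j$ with at most $m\ell$ other positions. A greedy choice therefore gives a set $I$ of at least $k/(2(1+m\ell))$ non-heavy positions, no two of which lie in a common $J_j$.

Tell the guesser which letters were replaced. Call $t\in I$ *hidden* if every letter $j$ with $t\in J_j$ was replaced. These events are independent, and each has probability at least $k^{-1/2}$.

Changing $a'$ to $a$ at hidden positions does not change the observation. Given a replacement pattern with $\zeta$ hidden positions, the observation thus takes at most $(q-1)^\zeta q^{k-\zeta}$ values. Since $X_3$ is uniform, the guess is correct with probability at most $(1-1/q)^\zeta$. Averaging over patterns bounds the success probability by

$$\Big(1-\frac1{q\sqrt k}\Big)^{|I|}\le\exp\Big(-\frac{\sqrt k}{2q(1+m\ell)}\Big).$$

For large $k$ this contradicts (ii), and (4) follows. Finally,

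$$n\ell\ge\sum_j|J_j|\ge km/2. \qquad ∎$$

*Proof of the lower bound in (c).* Let $a,a'$ be a pair that no mask separates with positive probability. It is narrow by Lemma 1. The preceding proof therefore applies to this pair, and in particular $n(k)\to\infty$.

Suppose $n/(k\ln^2k)\to0$ along a subsequence, on which $n$ may be taken strictly increasing. Put $b_n=(k\ln^2k/n)^{1/4}$ for these $n$, and $b_n=\infty$ otherwise. Then $b_n\to\infty$, while along the subsequence

$$b_n\sqrt n=o(\sqrt k\ln k). \tag{5}$$

Use the gated box with these thresholds, and with $W$ and $m$ as in (b). For large $k$ in the subsequence, the homotopy $\Phi$ of Lemma 3 satisfies both (i) and (4).

*A certificate that no mask exists:* For an endotopy $e$, let $\chi(e)=1$ if $e$ separates $a,a'$, and $\chi(e)=0$ otherwise. For cells $u,c$, put

$$g_e(u,c)=\mathbf 1\{e(u)=c\}-q^{-2}|e^{-1}(c)| .$$

A distribution $\pi$ on endotopies is a mask exactly when $\sum_e\pi_eg_e=0$. So the maximum of $\sum_e\pi_e\chi(e)$ over all $\pi\ge0$ with $\sum_e\pi_eg_e=0$ is zero. By linear programming duality, there is $\Psi_0$ with $\langle\Psi_0,g_e\rangle\ge\chi(e)$ for all $e$. Put $\Psi(u,c)=\Psi_0(u,c)-q^{-2}\sum_{u'}\Psi_0(u',c)$. Then

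$$\sum_u\Psi(u,c)=0\ \text{ for all }c,\qquad \sum_u\Psi(u,e(u))\ge\chi(e)\ \text{ for all }e. \tag{6}$$

The array $\Psi$ does not depend on $k$.

*A random line:* Let $T$ contain each source position independently with probability $p=1/(q\sqrt k)$, independently of $S$. For a cell $u$, let $S^u$ be $S$ with every coordinate in $T$ overwritten by $u$.

The letters of $S^u$ are i.i.d. The likelihood ratio of $S^u$ with respect to $P^k$ has second moment $(1+p^2(q^2-1))^k<3$ under $P^k$. By (i) and the Cauchy–Schwarz inequality, $\Phi(S^u)$ is unbalanced with probability at most $\sqrt{21\delta_0}\le1/(2q^2)$. So, with probability at least $1/2$, all $q^2$ strings $\Phi(S^u)$ are balanced.

For fixed $S$ and $T$, each map $e^j:u\mapsto\Phi^j(S^u)$ is an endotopy. On the event just described, summing (6) over $j$ gives

$$\sum_j\chi(e^j)\le\sum_{u,c}\Psi(u,c)\Big(\nu_c(\Phi(S^u))-\frac{n'}{q^2}\Big)\le\|\Psi\|_1\,b_n\sqrt n. \tag{7}$$

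*Many coordinates separate:* If $|J_j\cap T|=1$, then $\chi(e^j)=1$. To see this, change the symbols in $T$ from $a$ to $a'$ one at a time. Exactly one step changes $\Phi^j_3$.

For each heavy $t$, fix $m$ indices $j$ with $t\in J_j$. Call a heavy $t\in T$ *isolated* if $J_j\cap T=\{t\}$ for all these $m$ indices. Different isolated positions give disjoint sets of indices.

By (4), with probability tending to one, $T$ contains at least $\sqrt k/(4q)$ heavy positions. The expected number of these that are not isolated is at most $kp^2m\ell=O(\log k)$. So, with probability tending to one, at least $\sqrt k/(8q)$ are isolated, and

$$\sum_j\chi(e^j)\ge\frac{m\sqrt k}{8q}. \tag{8}$$

For large $k$, some choice of $(S,T)$ satisfies both (7) and (8). Since $m$ has order $\ln k$, this contradicts (5). The proof of Theorem 2 is complete. ∎

### 5.5 Comments

If $G$ is elementary abelian, its only nonzero fully invariant subgroup is $G$. Then $\rho=1-h_q(D)$, which is the rate that [1] gives for independent sources with the same marginals. The table of the symmetric group on three letters falls under (b).

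Every square of prime order $q$ that is not isotopic to $\mathbb Z_q$ falls under (c). To see this, note that the nonempty fibers of a loop homomorphism have equal size, since a suitable translation maps any one of them injectively into any other. So every endotopy is constant or invertible.

Let $\Gamma$ be the group of invertible endotopies, and suppose a mask gives $\Gamma$ probability $\theta>0$. For an orbit $O$ of $\Gamma$ on cells, $\Pr(E(u)\in O)$ equals $\theta\mathbf 1\{u\in O\}$ plus a constant. Hence $\Gamma$ is transitive, and $q^2$ divides $|\Gamma|$.

It follows that the square is cyclic, as is known from [23]. A short proof is the following. Through its action on rows and columns, $\Gamma$ contains a Sylow $q$-subgroup $\langle\alpha\rangle\times\langle\beta\rangle$ of $\mathrm{Sym}(q)\times\mathrm{Sym}(q)$. This subgroup acts on symbols by powers of one $q$-cycle $\gamma$. Therefore $\alpha^i(x_0)\cdot\beta^j(y_0)=\gamma^{ui+vj}(z_0)$ for some nonzero $u,v\in\mathbb Z_q$, which is an isotopy with $\mathbb Z_q$.

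An explicit example for (c) is

$$\begin{array}{ccccc}0&1&2&3&4\\1&0&3&4&2\\2&3&4&0&1\\3&4&1&2&0\\4&2&0&1&3\end{array} \tag{9}$$

It contains a $2\times2$ subsquare, which the table of $\mathbb Z_5$ does not.

## 6. Generalization to $N$ sources

Independence of every proper subfamily of the sources does not reduce the worst-case order.

**Theorem 3.** *For every $N\ge3$, there are $N$ sources on five letters, any $N-1$ of which are independent and uniform, whose optimal length has order $k\log^2k$ for all $0<D<\frac12\,5^{1-N}$.*

*Proof.* Let $\cdot$ be the product (9) and let $+$ be addition modulo $5$. Take $X_1,\dots,X_{N-1}$ independent and uniform, and put

$$X_N=(X_1\cdot X_2)+X_3+\dots+X_{N-1}.$$

Any $N-1$ components determine the remaining one. The $5^{N-1}$ cells are equiprobable, so any $N-1$ components are independent and uniform. Theorem 1 gives the upper bound.

For the lower bound, let $w$ be any box for the Latin source of (9). Build a medium $w'$ with $N$ inputs as follows. Put $\Sigma=U_3+\dots+U_{N-1}$, feed $(U_1,U_2,U_N-\Sigma)$ to $w$, and add $\Sigma$ to its third output to obtain $V_N$. Pass $U_3,\dots,U_{N-1}$ unchanged. Then $w'$ is a $(P,D)$-box.

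A lossless layer for the $N$ sources now yields a layer of the same length for the Latin source. Simulate $X_3,\dots,X_{N-1}$ as part of the key, so that every terminal knows $\Sigma$. The third sender computes $X_N$ and sends $U_N-\Sigma$. The third receiver adds $\Sigma$, decodes $X_N$, and subtracts the simulated sources.

The error probability over $w$ is at most that of the original layer over $w'$. The new layer is therefore lossless, and Theorem 2(c) applies. ∎

## 7. An application to the equivalence perspective

Subsection 7.3 of [1] argues that, point-to-point, a pipe with a distortion guarantee serves as a building block just as well as a reliable pipe. For pairwise independent sources this fails even when the medium is fully known.

Take any Latin square not isotopic to an abelian group, and any $0<D<1/2$. The lower bound in (b) can be run with $b_n=\infty$, and the box then does not depend on the layer. It is a causal, time-invariant medium with two states, working and stopped. Over this one medium:

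- uncoded transmission delivers all three sources within distortion $D$ at rate one, with exponentially small failure probability;
- every code without feedback whose block error vanishes needs length $\Omega(k\log k)$, even if it is designed for this medium and uses common randomness.

Thus the lossless rate is zero, however small the distortion at which the medium already works.

## 8. Discussion and recapitulation

For small Hamming distortion, a lossless layer exists for every finite joint source, so the layering methodology of [1] survives dependence. Its linear length does not. The worst-case overhead has order $\log^2k$, and this order is attained by sources of which every proper subfamily is independent. For Latin sources, the only orders of overhead are $1$, $\log k$ and $\log^2k$.

The results concern one use of the medium, without feedback. The $k\log k$ lower bound holds for a fixed medium with exponentially small $\omega_n$. The $k\log^2k$ lower bound uses the requirement that one layer serve all boxes, including those whose $\omega_n$ vanishes slowly. Whether other orders between $k$ and $k\log^2k$ occur for sources that are not Latin is left open.
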